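\documentclass[12pt]{iopart}
\usepackage{iopams}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1 \rangle}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{\bf A Q-state neural network using the untruncated mutual information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Boll\'e and Verbeiren obtained the Hopfield and Blume-Emery-Griffiths networks by expanding the mutual information between neurons and patterns to second order. We ask what the network does if the expansion is not made. For a fixed number of neuron states and independent random patterns, we prove that the retrieval region in the $T-\alpha$ plane is the whole strip $T<1$. There a given pattern is metastable, without a single error, at every fixed loading $\alpha$, while for $T\ge1$ no extensive free energy barrier exists in its order parameters. Error-free storage of a given pattern by $N$ neurons persists up to a sharp threshold of $\theta(T)N\ln N/v$ patterns. Here $\theta=1/2$ for $T\le1/2$, $\theta=2T(1-T)$ for $1/2\le T<1$, and $v$ is an explicit constant, equal to $4$ for unbiased binary patterns. For large $\alpha$ below the threshold, the radius of attraction at $T=0$ is $N\exp(-2v\alpha+\Or(\ln\alpha))$.
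\end{abstract}

\maketitle

A central task in the statistical mechanics of associative memories is to find a principle that selects a good hamiltonian. Dominguez and Korutcheva \cite{DK00}, for three-state neurons, and Boll\'e and Verbeiren \cite{BV02}, for any number $Q$ of states, proposed to start from the mutual information between the neurons and the patterns. Expanding it to second order around independence leads to the Hopfield and Blume-Emery-Griffiths (BEG) networks. It is these quadratic models that have been studied since (\cite{Bo03,LV05} and references therein).

It is natural to ask what is lost in the expansion. The mutual information itself is a well defined function of the configuration. How many patterns does it store, and up to which temperature? One might expect little change, since the crosstalk comes from patterns with overlaps of order $N^{-1/2}$, for which the expansion is accurate. To our knowledge the question has not been addressed.

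Below we answer it rigorously, for fixed $Q$ and for the retrieval of one given pattern among independent random ones. The error-free capacity, of order $N/\ln N$ in the quadratic models, becomes of order $N\ln N$, and we find its exact constant at every $T<1$. This follows from an explicit formula for the free energy near the pattern (theorem~1), which also gives the size of the basin of attraction (theorem~2). We then show that there is no extensive barrier at any overlap when $T\ge1$, and no retrieval well of macroscopic width when the loading diverges, for up to $N^{3/2}$ patterns (theorem~3). Finally we treat $Q=2$ and $Q=3$, draw the phase diagram and compare with related models.

\nosections
We take $N$ neurons $\sigma_i$ with values in a set ${\cal S}$ of $Q\ge2$ states, and patterns $\xi^0,\dots,\xi^p$, where $p=\alpha N$ and $\alpha$ may depend on $N$. All components $\xi_i^\mu$ are independent, with a fixed distribution $\pi$ such that $\pi_x>0$ for all $x\in{\cal S}$. The pattern to be retrieved is $\xi=\xi^0$. The phrase ``with high probability'' (whp) refers to the patterns, as $N\to\infty$.

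The {\it table} $n_{xy}(\sigma,\xi)$ counts the sites with $\sigma_i=x$ and $\xi_i=y$. A distribution $P$ on ${\cal S}\times{\cal S}$ with marginals $P_1,P_2$ has mutual information $I(P)=\sum P\ln(P/P_1P_2)$. In \cite{BV02} the three-state distributions are taken to be symmetric under a change of sign. To include this choice we fix a group $G$, possibly trivial, of permutations of ${\cal S}$ preserving $\pi$, and write $\bar P(x,y)=|G|^{-1}\sum_gP(gx,gy)$. The hamiltonian is
\begin{equation}\label{H}
H(\sigma)=-N\sum_{\mu=0}^pI(\bar n^\mu/N),\qquad n^\mu=n(\sigma,\xi^\mu).
\end{equation}
For $T>0$ we use the heat-bath dynamics, in which one uniformly chosen neuron is updated per time step. For $T=0$, a {\it descent} is any sequence of single-neuron changes, each lowering $H$, continued until no such change is possible.

Put $\bar n_x=\sum_y\bar n^\mu_{xy}$, which does not depend on $\mu$. Up to a term independent of $\sigma$ we have $H=W-V$, with signal and crosstalk
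\begin{equation}\label{WV}
\fl W=\sum_{x,y}\bar n^0_{xy}\ln\frac{\bar n_x}{\bar n^0_{xy}},\qquad
V=\sum_{\mu=1}^pU^\mu,\qquad
U^\mu=\sum_{x,y}\bar n^\mu_{xy}\ln\frac{\bar n^\mu_{xy}}{\bar n_x\pi_y}\ge0 .
\end{equation}
From now on sums over $\mu$ run from $1$ to $p$.

Next we introduce order parameters. Let ${\cal E}$ be the space of functions with $\psi(gx,gy)=\psi(x,y)$ for $g\in G$ and $\sum_y\pi_y\psi(x,y)=0$ for each $x$. Choose a basis $\psi_\ell$ of ${\cal E}$, orthonormal for $\pi\otimes\pi$, such that $\psi_\ell(x,y)$ vanishes unless $x$ lies in a single orbit $O_\ell$ of $G$. Write $\psi$ for the vector $(\psi_\ell)$ and set
\[
\fl m^\mu=\frac1N\sum_i\psi(\sigma_i,\xi_i^\mu),\qquad
\rho_O=\frac{\#\{i:\sigma_i\in O\}}{N\pi(O)},\qquad \rho_\ell=\rho_{O_\ell}.
\]
Then $\bar n^\mu_{xy}/N=\pi_x\pi_y(\rho_O+m^\mu\cdot\psi(x,y))$ for $x\in O$, so that
\begin{equation}\label{expand}
U^\mu=N\sum_\ell\frac{(m^\mu_\ell)^2}{2\rho_\ell}+Nr(\rho,m^\mu).
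\end{equation}
The function $r$ is smooth near $\rho=1$, $m=0$ and vanishes to third order in $m$. The hamiltonians of \cite{BV02} result from dropping $r$ for every pattern, the condensed one included, putting $\rho=1$ and identifying the empirical distribution of each pattern with $\pi$. Our thresholds depend on the model only through
\begin{equation}\label{v}
v=\max_{x,x'}\sum_y\pi_y\,|\psi(x',y)-\psi(x,y)|^2 .
\end{equation}
This constant is positive, because ${\bf 1}_{x=y}-\pi_x$ belongs to ${\cal E}$.

\medskip
Our first aim is to compute the free energy at Hamming distance $k\ge1$ from the pattern,
\[
F_k=-T\ln\sum_{\sigma:\,{\rm dist}(\sigma,\xi)=k}\rme^{-(H(\sigma)-H(\xi))/T}.
\]
Here and below such expressions are read as their limits when $T=0$. Fix $T\ge0$ and $A\ge\max(1,1/v)$, and assume $\alpha\ge1/A$. The constants $C,c>0$, and those in $\Or(\cdot)$, depend only on $\pi,G,T,A$, and $L_0$ is a constant large compared with them. We call $k$ {\it admissible} if
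\[
L=\ln(N/k)\ge\max(L_0,\alpha/A).
\]
This forces $p\le AN\ln N$. Put $\epsilon=k/N$, $\delta=N^{-1/2}\ln N$ and $h=\epsilon+\delta$. For large $N$ we have $hL^2\le1$, $\sqrt\epsilon L^2\le1$ and $kL\ge\ln N$. There are at most $(\rme Q)^k\rme^{kL}\le\rme^{2kL}$ configurations at distance $k$. Throughout the paper we condition on $\xi$ and assume that its frequencies are within $\delta$ of $\pi$, which fails with probability $\Or(N^{-3})$.

Let $\sigma$ be at an admissible distance $k$, let $D$ be its set of errors, and let $\sigma^i$ be $\sigma$ with the error at $i\in D$ corrected. For any function $X$ write
\[
\partial X(\sigma)=\sum_{i\in D}[X(\sigma)-X(\sigma^i)].
\]

We start with the signal, for which $W(\xi)=0$. The derivative of $W$ with respect to $n^0_{xy}$ is $\ln(\bar n_x/\bar n^0_{xy})$. Between the tables of $\sigma^i$ and $\sigma$ it is at most $C$ on the diagonal and at least $L-C$ off the diagonal. Hence $W(\sigma)-W(\sigma^i)\ge L-C$, and correcting the errors one by one gives $W(\sigma)\ge k(L-C)$. In the other direction, the off-diagonal terms of $W$ contribute at most $k(L+2\ln Q)$ and the diagonal ones at most $k$. Thus
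\begin{equation}\label{signal}
W(\sigma)=kL+\Or(k),\qquad \partial W(\sigma)\ge k(L-C).
\end{equation}
The energy of an error therefore carries the same logarithm as its entropy, a competition familiar from Thouless' argument for the inverse-square Ising chain \cite{Th69}. This is the feature that the expansion removes.

For the crosstalk we use union bounds over spheres, as Newman did for the Hopfield model \cite{Ne88}, together with the following estimate. Let $(w_i,u_i)$ be independent pairs of bounded centred vectors. For two sets of sites $J,J'$ put
\[
X=\frac1N\sum_{i\in J,\,j\in J',\,i\ne j}w_i\cdot u_j,\qquad \nu=\frac{\sqrt{|J||J'|}}N .
\]
Then $\E X=0$. Also, $NX$ is the product of two subgaussian sums minus a term of size at most $C|J\cap J'|$, so $\E\exp(c|X|/\nu)\le2$. Expanding the exponential gives
\begin{equation}\label{mgf}
\ln\E\rme^{\lambda X}\le\frac{\lambda^2}2\E X^2+C|\lambda\nu|^3\qquad\mbox{for }|\lambda|\nu\le c .
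\end{equation}
Consequently $p$ independent copies satisfy, for all $q>0$,
\begin{equation}\label{tail}
\Prob\Big(\Big|\sum_\mu X^\mu\Big|>C\nu(\sqrt{pq}+q)\Big)\le2\rme^{-q}.
\end{equation}

Now put $u_i^\mu=\psi(\xi_i,\xi_i^\mu)$ and $w_i^\mu=\psi(\sigma_i,\xi_i^\mu)-u_i^\mu$. Then $m^\mu=m_0^\mu+d^\mu$, with $m_0^\mu=N^{-1}\sum_iu_i^\mu$ and $d^\mu=N^{-1}\sum_{i\in D}w_i^\mu$. By invariance, $\sum_y\pi_y\psi_\ell(x,y)^2=1/\pi(O_\ell)$ for $x\in O_\ell$. Separating the terms $i=j$ in the squares of (\ref{expand}) therefore gives
\begin{equation}\label{split}
\fl V={\rm const}+\sum_{\ell,i}\frac{e_{i\ell}(\sigma_i)}{2N\rho_\ell}
+\sum_\ell\frac{K_\ell}{\rho_\ell}+N\sum_\mu r(\rho,m^\mu).
\end{equation}
Here $e_{i\ell}(x)$ is $\sum_\mu\psi_\ell(x,\xi_i^\mu)^2$ minus its mean, and
\begin{eqnarray*}
\fl K_\ell(\sigma)=\frac1N\sum_\mu\sum_{i<j}\psi_\ell(\sigma_i,\xi_i^\mu)\psi_\ell(\sigma_j,\xi_j^\mu)
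=K_\ell(\xi)+Z_\ell+B_\ell,\\
\fl Z_\ell=\frac1N\sum_\mu\sum_{i\in D}\sum_{j\ne i}w^\mu_{i\ell}u^\mu_{j\ell},\qquad
B_\ell=\frac1N\sum_\mu\sum_{i,j\in D,\,i<j}w^\mu_{i\ell}w^\mu_{j\ell}.
\end{eqnarray*}
Outside an event of probability $\Or(N^{-3})$ we have, for all indices and all $\sigma$ at admissible distances,
\begin{eqnarray}
|m_0^\mu|\le\delta,\qquad |e_{i\ell}(x)|\le N^{2/3},\qquad |K_\ell(\xi)|\le N^{2/3},\label{good1}\\
|Z_\ell|\le CkL,\qquad |B_\ell|\le Ck,\label{good2}\\
\Big|\sum_\mu\nabla r(1,m_0^\mu)\cdot w_i^\mu\Big|\le1,\label{good3}
\end{eqnarray}
where $\nabla$ acts on $m$. Indeed, (\ref{good1}) follows from Hoeffding's inequality and from (\ref{tail}) with $q=\ln^2N$. For (\ref{good2}) use (\ref{tail}) with $q=6kL$ and with $\nu=\sqrt\epsilon$ and $\nu=\epsilon$, respectively. In (\ref{good3}) there are at most $QN$ different sums. Removing site $i$ from the $m_0^\mu$ changes such a sum by $\Or(p\delta/N)=o(1)$. Given the other sites, it is then a sum of $p$ independent centred terms of size $\Or(\delta^2)$, and Hoeffding's inequality applies because $p\delta^4\le N^{-1/2}$.

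We apply $\partial$ to the three sums in (\ref{split}). Changing one neuron changes $\rho$ by $\Or(1/N)$, so the first sum contributes $\Or(kN^{-1/3})$. For the second, $\partial K_\ell=Z_\ell+2B_\ell$ and $\rho=1+\Or(h)$ give
\[
\partial(K_\ell/\rho_\ell)=\frac{Z_\ell+2B_\ell}{\rho_\ell}+\Or\big(\epsilon(N^{2/3}+kL)\big)=Z_\ell+\Or(k).
\]
For the third, we have $|m_0^\mu|\le h$ and $|d^\mu|\le C\epsilon$, and Taylor's formula yields
\begin{eqnarray*}
\fl N\partial r(\rho,m^\mu)=N\nabla r(\rho,m^\mu)\cdot d^\mu+\Or(k|m^\mu|^3+kh/N)\\
=N\nabla r(1,m_0^\mu)\cdot d^\mu+\Or\big(h\,[k|m_0^\mu|^2+N|d^\mu|^2+k/N]\big).
\end{eqnarray*}
Expanding the squares and using the bounds on $K_\ell(\xi)$ and $B_\ell$ gives $\sum_\mu|m_0^\mu|^2\le CL$ and $\sum_\mu|d^\mu|^2\le C\epsilon L$. After summation over $\mu$ the error terms are thus $\Or(hkL)=\Or(k)$, and the main term is at most $k$ in absolute value by (\ref{good3}).

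Hence $\partial V=Z+\Or(k)$, where $Z=\sum_\ell Z_\ell$. Since $\partial Z=Z$, the function $X=V-V(\xi)-Z$ satisfies $|X(\sigma)-k^{-1}\sum_{i\in D}X(\sigma^i)|\le C$. Induction on $k$ gives $|X|\le Ck$. Together with (\ref{signal}) we obtain
\begin{equation}\label{linear}
\fl H(\sigma)-H(\xi)=kL-Z(\sigma)+\Or(k),\qquad
\partial H(\sigma)\ge H(\sigma)-H(\xi)-Ck .
\end{equation}

It remains to sum $\rme^{Z/T}$ over the sphere. Put $s^2=v\alpha$ and
\begin{equation}\label{Lambda}
\Lambda=\min_{\tau\ge T}\Big(\tau L+\frac{s^2}{2\tau}\Big)
=\max_{0\le\zeta\le\sqrt{2L}}\Big(T\Big(L-\frac{\zeta^2}2\Big)+s\zeta\Big).
\end{equation}
The extrema are attained at $\tau=\max(T,s/\sqrt{2L})\le C$ and $\zeta=\min(s/T,\sqrt{2L})$. This is the free energy formula of Derrida's random energy model \cite{De81}, which also governs memories at exponential loading \cite{LM24,OT26}. There the random levels are the patterns, whereas here they are the sites at which an error can occur.

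For the upper bound, let $X$ be the contribution of one pattern to $Z(\sigma)$. In $\E X^2$ only the pairings of $(i,j)$ with $(i,j)$ or $(j,i)$ survive, and the latter contribute $\Or(\epsilon^2)$. By orthonormality, $N^{-1}\sum_{j\ne i}\E u_ju_j^{\sf T}$ is the identity up to $\Or(\delta)$, while $\E|w_i|^2\le v$. Hence $\E X^2\le\epsilon(v+Ch)$. We use (\ref{mgf}) with $\lambda=1/\tau$. Since $\lambda\le C\sqrt L$ and $\alpha\lambda^2\le CL$, it gives $\ln\E\rme^{Z/\tau}\le k(s^2/2\tau^2+C)$. By Markov's inequality,
\begin{equation}\label{markov}
\ln\sum_\sigma\rme^{Z/\tau}\le k\Big(L+\frac{s^2}{2\tau^2}+\ln L\Big)
\end{equation}
except with probability $(C/L)^k$. The sum of these probabilities over admissible $k$ tends to zero by dominated convergence. As $\tau\ge T$, it follows that whp
\[
T\ln\sum_\sigma\rme^{Z/T}\le\tau\ln\sum_\sigma\rme^{Z/\tau}\le k(\Lambda+C\ln L).
\]

For the lower bound, let $x,x'$ attain the maximum in (\ref{v}). For each $k$ fix a set $J$ of $\lceil N/L^2\rceil$ sites with $\xi_i=x$. Keep only the configurations obtained by changing $k$ sites of $J$ to $x'$. By (\ref{tail}), applied to $D$ and $J$ with $q=6kL$, whp all of them satisfy
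\[
Z(\sigma)=\sum_{i\in D}z_i+\Or(k),\qquad
z_i=\sum_\mu w_i^\mu\cdot\frac1N\sum_{j\notin J}u_j^\mu ,
\]
where $w_i^\mu$ is evaluated at $\sigma_i=x'$. Given the patterns outside $J$, the $z_i$ with $i\in J$ are independent and identically distributed. Whp, for all $k$, each is a sum of independent centred terms bounded by $C\delta$. Their conditional variance $\hat s^2$ is a sum of $p$ independent terms with exponential tails on the scale $1/N$, and its mean is $s^2(1+\Or(L^{-2}))$. By Bernstein's inequality, whp $\hat s=s(1+\Or(L^{-2}))$ for all $k$.

We use Cram\'er's theorem in Feller's form \cite{Fe43}: a sum of independent centred variables, with total variance $\hat s^2$ and terms bounded by $\lambda\hat s$, exceeds $\zeta\hat s\ge0$ with the standard Gaussian probability times $1+\Or(\lambda(1+\zeta)^3)$, provided that $\lambda(1+\zeta)^3$ is small. Take $\zeta=\min(s/T,\sqrt{2L-8\ln L})$. Then $z_i\ge s\zeta-C$ has conditional probability at least $\rme^{-\zeta^2/2}/L$. The expected number of such sites in $J$ is at least
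\[
M=kL^{-3}\rme^{L-\zeta^2/2}\ge kL .
\]
By Chernoff's bound there are at least $M/2$ of them, except with probability $\rme^{-kL/8}$, and these probabilities again sum to $o(1)$. Such sites provide at least $(M/2k)^k$ sets $D$. Therefore
\[
\fl T\ln\sum_\sigma\rme^{Z/T}\ge k\big(T(L-\zeta^2/2)+s\zeta-C\ln L\big)\ge k(\Lambda-C\ln L).
\]
Combining the two bounds with (\ref{linear}) we arrive at our first result.

\begin{theorem}
Fix $T\ge0$ and $A\ge\max(1,1/v)$, and let $\alpha\ge1/A$. There are constants $C,L_0$ such that whp, for all $k\ge1$ with $L=\ln(N/k)\ge\max(L_0,\alpha/A)$,
\[
\fl \Big|\frac{F_k}k-f(L)\Big|\le C\ln L,\qquad
f(L)=L-\Lambda=\left\{\begin{array}{ll}
L-\sqrt{2v\alpha L}&\mbox{if }2T^2L\le v\alpha,\\
(1-T)L-v\alpha/2T&\mbox{otherwise.}
\end{array}\right.
\]
\end{theorem}

For $T<1$ the function $f$ changes sign at $L_*=v\alpha/\theta(T)$, where
\begin{equation}\label{theta}
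\theta(T)=\max_{\tau\ge T}2\tau(1-\tau)=\left\{\begin{array}{ll}
1/2&\mbox{if }T\le1/2,\\
2T(1-T)&\mbox{if }1/2\le T<1.
\end{array}\right.
\end{equation}
This determines the retrieval properties.

\begin{theorem}
Fix $0\le T<1$ and $A$ as above, let $1/A\le\alpha\le A\ln N$ and put $R=N\rme^{-v\alpha/\theta(T)}$. There is a constant $\kappa$ such that the following hold whp, the heat-bath dynamics being started at $\xi$.

(i) Suppose that $R_-=R(2+\alpha)^{-\kappa}\to\infty$, as happens for fixed $\alpha$ and for $\alpha=\gamma\ln N$ with fixed $\gamma<\theta(T)/v$. If $T=0$, every descent starting within distance $R_-$ of $\xi$ ends at $\xi$. If $T>0$, then $\Prob(\sigma(t)=\xi)\to1$ uniformly in $t\le\exp(R_-)$.

(ii) If $\alpha$ exceeds a constant and $R\ge1$, then $F_k<0$ for $k=\lceil R\alpha^\kappa\rceil$. At $T=0$ there is thus a configuration at that distance from which no descent reaches $\xi$.

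(iii) Let $\alpha=\gamma\ln N$ with fixed $\gamma>\theta(T)/v$. If $T=0$, then $\xi$ is not a local minimum of $H$. If $T>0$, then $\Prob(\sigma(t)=\xi)\to0$ whenever $t/N\to\infty$.
\end{theorem}

To prove (i), take $\tau=\max(T,1/2)$ in (\ref{Lambda}). This gives $f(L)\ge c(L-L_*)$ for $L\ge L_*$. Let $L_1=L_*+\kappa_1\ln(2+\alpha)$ with a large constant $\kappa_1$, and let $k_1=\lfloor N\rme^{-L_1}\rfloor$. All $k\le k_1$ are admissible, and theorem~1 yields
\begin{equation}\label{well}
F_k\ge ck\ln(R/k)\ge C_1k\qquad(1\le k\le k_1),
\end{equation}
where $C_1\ge2$ can be made as large as we wish by increasing $\kappa_1$. We choose $\kappa$ so that $R_-\le k_1/L_1^2$.

At $T=0$, (\ref{linear}) and (\ref{well}) give $\partial H(\sigma)>0$ at all distances $1\le k\le k_1$, so no descent stops there. By (\ref{good2}) and (\ref{linear}), a starting point within distance $k_1/L_1^2$ has $H(\sigma)-H(\xi)\le Ck_1/L_1<F_{k_1}$. The descent cannot reach distance $k_1$ and must end at $\xi$. For $T>0$, reversibility gives $\Prob(\sigma(t)=\sigma)\le\omega(\sigma)$, where $\omega(\sigma)=\rme^{-(H(\sigma)-H(\xi))/T}$. A trajectory at distance $k_1$ or more has visited the sphere of radius $k_1$. Hence
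\[
\Prob(\sigma(t)\ne\xi)\le\sum_{1\le k<k_1}\rme^{-F_k/T}+t\,\rme^{-F_{k_1}/T}.
\]
By (\ref{well}) and $R\to\infty$, this tends to zero for $t\le\rme^{k_1}$.

For (ii), note that $f$ is convex in $L$, negative on $(0,L_*)$ and homogeneous of degree one in $(L,\alpha)$. Hence $f(L)\le-c(L_*-L)$ on $[L_*/2,L_*]$. The given $k$ has $L=L_*-\kappa\ln\alpha+\Or(1)$, so theorem~1 gives $F_k<0$ if first $\kappa$ and then $\alpha$ are large enough.

In case (iii), theorem~1 and homogeneity give $F_1\to-\infty$, which settles $T=0$. For $T>0$ it says that the neighbours of $\xi$ have diverging total weight $\omega$. Let $\varphi(\sigma)$ be the probability of being at $\xi$ at time $t$ when starting from $\sigma$. By reversibility $\sum\omega\varphi=1$. The transition operator is an average of orthogonal projections in $L^2(\omega)$, so its spectrum lies in $[0,1]$. The Dirichlet form of $\varphi$ is therefore at most $\max_{0\le\lambda\le1}\lambda^{2t}(1-\lambda)\le1/2t$. Suppose that $\varphi(\xi)\ge q$ for a fixed $q>0$. The neighbours with $\varphi\ge q/2$ have total weight at most $2/q$. Let $\omega_i$ be the weight of the remaining neighbours that differ from $\xi$ at $i$. Since $\sum_i\omega_i\to\infty$, the Dirichlet form is at least
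\[
\frac{q^2}{4N}\sum_i\frac{\omega_i}{\omega_i+1+2/q}\ge\frac{q^2}{8N}.
\]
Thus $t\le4N/q^2$, and theorem~2 is proved.

We remark that at $T=0$ part (i) holds for {\it all} patterns simultaneously if $R$ is replaced by $N\rme^{-4v\alpha}$. To see this, take $\tau=s/(2\sqrt L)$ and add $k(L+\ln L)$ to the right side of (\ref{markov}). The failure probability becomes $\sum_k(Ck/NL^2)^k=o(1/p)$, and the lower bound on $F_k$ holds with $2\alpha$ in place of $\alpha$. The other events used in (i) fail with probability $\Or(N^{-3})$.

\medskip
So far we have stayed close to the pattern. In the Hopfield model an imperfect retrieval state survives long after the pattern itself has become unstable, and one could ask whether the same happens here. We now assume only that $p\le N^{3/2}$.

For a table $n$ with the column sums prescribed by $\xi$, let ${\cal C}(n,\xi)$ be the set of configurations with $n(\sigma,\xi)=n$, and put
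\[
\fl F(n)=-T\ln\sum_{\sigma\in{\cal C}(n,\xi)}\rme^{-H(\sigma)/T},\qquad
\Phi_\beta(n)=\ln\sum_{\sigma\in{\cal C}(n,\xi)}\rme^{\beta V(\sigma)}\quad(0<\beta\le1).
\]
Thus $F$ is the free energy as a function of all the order parameters of $\xi$. Let $n^\otimes$ be the product table with the same margins as $n$. For $1/N\le\eta\le1$, let $n^\eta$ be any table with these margins obtained by rounding each entry of $(1-\eta)n+\eta n^\otimes$ up or down. One exists by the integrality theorem for network flows. By convexity and uniform continuity of $I$,
\begin{equation}\label{Delta}
\Delta=I(n/N)-I(n^\eta/N)\ge\eta I(n/N)-o(1).
\end{equation}
We shall compare $F(n^\eta)$ with $F(n)$ without computing either of them.

First, $\Phi_\beta$ is self-averaging. By convexity, $U^\mu$ can only increase when the bars in (\ref{WV}) are removed. The unbarred expression is at most $\sum_{x,y}(n^\mu_{xy}-n_x\pi_y)^2/n_x\pi_y$, and the probability of a table is at most the exponential of minus that unbarred expression. Hoeffding's inequality and a count of the tables give, for every $\sigma$,
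\begin{equation}\label{Utail}
\E\rme^{cU^\mu(\sigma)}\le C,\qquad \E\rme^{U^\mu(\sigma)}\le(N+1)^{Q^2}.
\end{equation}
Adding pattern $\mu$ to the others increases $\Phi_\beta$ by $\ln\av{\rme^{\beta U^\mu}}\ge0$, where the Gibbs average does not involve that pattern. By (\ref{Utail}), the martingale increments obtained by revealing the patterns one at a time have $L^q$ norm at most $C_q\ln N$, for every $q$. Burkholder's inequality gives $\|\Phi_\beta-\E\Phi_\beta\|_q\le C_q\sqrt p\ln N$. Hence
\begin{equation}\label{conc}
|\Phi_\beta(n)-\E\Phi_\beta(n)|\le N^{4/5}\qquad\mbox{for all }n,
\end{equation}
except with a probability smaller than every power of $1/N$.

The main step is to show that whp, for all $n$ and $\eta$,
\begin{equation}\label{mono}
\Phi_\beta(n^\eta)\ge\Phi_\beta(n)+N\Delta-o(N).
\end{equation}
Let $Y(n,\xi)$ be the average of $\rme^{\beta V}$ over ${\cal C}(n,\xi)$. Since the law of $V$ is invariant under permutations of the sites, $\E\ln Y(n,\xi)$ depends only on $n$. Independently of $V$, draw $\xi$ uniformly among its rearrangements and $\sigma$ uniformly in ${\cal C}(n,\xi)$. Construct $\xi'$ by resampling each $\xi_i$, with probability $\eta$, from the empirical distribution of $\xi$. Let $\Omega$ be the event $n(\sigma,\xi')=n^\eta$. Its probability $q$, given $\sigma$ and $\xi$, does not depend on them.

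We have $q\ge N^{-C}$. Indeed, on the $n_{xy}$ sites of each cell the counts of $\xi'$ are multinomial. A mode has probability at least $(N+1)^{-Q}$ and lies within $Q$ of the mean in each coordinate. So with probability at least $N^{-C}$ the table $n(\sigma,\xi')$ is within $\Or(1)$ of $n^\eta$. It has the same row sums, and can be turned into $n^\eta$ by changing $\Or(1)$ components of $\xi'$. Each change multiplies the probability of $\xi'$ by at least $c/N$ and can be undone in at most $QN$ ways.

Now reweight the joint law by $\rme^{\beta V(\sigma)}/Y(n,\xi)$. This changes neither the law of $(V,\xi,\xi')$ nor the probability of $\Omega$. Under the original law, given $\Omega$, $V$ and $\xi'$, the configuration $\sigma$ is uniform in ${\cal C}(n^\eta,\xi')$ by symmetry. The reweighted expectation $\E^*$ therefore satisfies
\[
\E^*\Big[\frac{Y(n,\xi)}{Y(n^\eta,\xi')}\,\Big|\,\Omega\Big]
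=\E\Big[\frac{\rme^{\beta V(\sigma)}}{Y(n^\eta,\xi')}\,\Big|\,\Omega\Big]=1 .
\]
By Markov's inequality, with probability at least $q/2$ the pattern $\xi'$ is a rearrangement of $\xi$ and $Y(n,\xi)\le2Y(n^\eta,\xi')$. This event does not involve $\sigma$, so it has the same probability under the original law. It must therefore meet the event that (\ref{conc}) holds for both $\xi$ and $\xi'$. It follows that $\E\ln Y(n^\eta,\xi)\ge\E\ln Y(n,\xi)-3N^{4/5}$. Stirling's formula gives $\ln|{\cal C}(n^\eta,\xi)|-\ln|{\cal C}(n,\xi)|=N\Delta+\Or(\ln N)$, and a second use of (\ref{conc}) proves (\ref{mono}).

We next bound the loss of signal. Let $(X_1,X_2)$ have a law $P$ with second marginal $\pi$, and let $g$ be independent and uniform in $G$. Since $gX_2$ is independent of $g$, the chain rule for mutual information gives $I(P)=I(\bar P)+I(g;gX_2|gX_1)$. Resampling $X_2$ from $\pi$ with probability $\eta$ acts on $gX_2$ in the same way, so by the data processing inequality it cannot increase the last term. By uniform continuity,
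\begin{equation}\label{dpi}
I(\bar n/N)-I(\overline{n^\eta}/N)\le\Delta+o(1).
\end{equation}
For $T\ge1$ we have $F(n)=-NI(\bar n/N)-T\Phi_{1/T}(n)+{\rm const}$. Hence (\ref{mono}) and (\ref{dpi}) give
\begin{equation}\label{highT}
F(n^\eta)\le F(n)-(T-1)N\Delta+o(N).
\end{equation}

To reach low temperatures we suppose that $\alpha\to\infty$. We show that for each small fixed $\beta$ the measure $\av{\cdot}$ proportional to $\rme^{\beta V}$ on ${\cal C}(n,\xi)$ has expected entropy $o(N)$, uniformly in $n$. The argument imitates the relation between energy and replica overlap in spin glasses \cite{MPV87}.

The mean $\bar U=\E U^\mu(\sigma)$ is constant on ${\cal C}(n,\xi)$. By (\ref{Utail}), Bernstein's inequality and a union bound, $\E\max_\sigma(V-p\bar U)\le C(\sqrt{pN}+N)=o(p)$. Add one more pattern, with term $U$. In the enlarged system all $p+1$ terms have the same expected Gibbs average, which is therefore at most $\bar U+o(1)$. Writing $U,U'$ for the values on two replicas $\sigma,\sigma'$ and using $U\ge0$, we get
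\[
\fl o(1)\ge\E\Big[\frac{\av{U\rme^{\beta U}}}{\av{\rme^{\beta U}}}-\av U\Big]
=\E\frac{\av{(U-U')(\rme^{\beta U}-\rme^{\beta U'})}}{2\av{\rme^{\beta U}}}
\ge\frac\beta2\,\E\frac{\av{(U-U')^2}}{\av{\rme^{\beta U}}}.
\]
Since $\E\av{\rme^{\beta U}}\le C$, the Cauchy-Schwarz inequality gives $\E\av{|U-U'|}\to0$.

We claim that, for deterministic sequences $\sigma,\sigma'$, the condition $\E|U-U'|\to0$ forces the empirical conditional entropy $S(\sigma'|\sigma)$ to tend to zero. Pass to a subsequence along which the empirical law of $(\sigma_i,\sigma_i')$ has a limit $\Gamma$. Call a site rare if its pair has $\Gamma$-probability zero. Split the sums defining $U$ and $U'$ according to the orbit of $x$. The terms belonging to orbits of vanishing frequency depend only on the rare sites. For the other terms the expansion (\ref{expand}) applies, and the rare sites can be dropped with an error that vanishes in probability. Up to this error, $U-U'$ is thus a sum of two independent parts.

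By the central limit theorem, the second part converges in law to $(|\Pi\chi|^2-|\Pi'\chi|^2)/2$. Here $\chi$ is a standard Gaussian vector in the space $L^2(\Gamma\otimes\pi)$ of functions of $(x,x',y)$, and $\Pi,\Pi'$ project onto the spans of the $\psi_\ell(x,y)$ and of the $\psi_\ell(x',y)$. The sum of the two independent parts can tend to zero only if this limit is constant, that is, if $\Pi=\Pi'$. In that case ${\bf 1}_{x'=y}-\pi_{x'}$ is almost surely a function of $(x,y)$. So $x$ determines $x'$ under $\Gamma$, which proves the claim.

Consequently $S(\sigma'|\sigma)\to0$ in probability for the two replicas. Given $\sigma$ and $q>0$, at most $(N+1)^{Q^2}\rme^{qN}$ configurations have $S(\sigma'|\sigma)\le q$. On average they carry mass $1-o(1)$, so the expected entropy is $o(N)$, as announced.

Let $V_n$ be the maximum of $V$ on ${\cal C}(n,\xi)$. The entropy is at least $\Phi_\beta(n)-\beta V_n$, and
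\[
0\le\Phi_\beta-\beta V_n\le2\Phi_\beta-\Phi_{2\beta}\le2(\Phi_\beta-\beta V_n).
\]
Thus $2\Phi_\beta-\Phi_{2\beta}$ has mean $o(N)$, and by (\ref{conc}) whp $\Phi_\beta(n)=\beta V_n+o(N)$ for all $n$. Now (\ref{mono}) gives $V_{n^\eta}-V_n\ge N\Delta/\beta-o(N)$. Up to an additive constant, $F(n)$ is within $(1+T)N\ln Q$ of $-V_n$. Taking $\beta$ small, and recalling (\ref{Delta}) and (\ref{highT}), we have proved the following.

\begin{theorem}
Let $p\le N^{3/2}$ and fix $T\ge0$. Whp the following hold uniformly over all tables $n$ and all $1/N\le\eta\le1$.

(i) If $T\ge1$, then $F(n^\eta)\le F(n)-(T-1)\eta NI(n/N)+o(N)$.

(ii) If $\alpha\to\infty$ and $c_0>0$ is fixed, then $F(n^\eta)\le F(n)-N$ whenever $\eta I(n/N)\ge c_0$.
\end{theorem}

The tables $n,n^{1/N},n^{2/N},\dots$ lead from $n$ to independence in steps of size $\Or(1)$. By (i), for $T\ge1$ this path meets no extensive barrier, whatever the starting point. By (ii), at diverging loading no table with mutual information bounded away from zero minimizes $F$ over a neighbourhood of radius proportional to $N$.

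\medskip
We now turn to examples. For $Q=2$, unbiased patterns and $G=\{\pm1\}$, the basis consists of $\psi(x,y)=xy$ and $m^\mu$ is the usual overlap. Each pattern contributes to $-H/N$ the amount
\[
\frac{1+m}2\ln(1+m)+\frac{1-m}2\ln(1-m)=\frac{m^2}2+\frac{m^4}{12}+\cdots ,
\]
and $v=4$. The error-free capacity is $N\ln N/8$ for $T\le1/2$ and $T(1-T)N\ln N/2$ for $1/2\le T<1$. The first term of the series is the Hopfield model. There a given pattern is a fixed point only up to $p\sim N/(2\ln N)$ \cite{MPRV87,Bov99}, and the replica calculation ends retrieval with errors at $\alpha\approx0.138$ \cite{AGS85}. At $T=0$ the discarded terms thus multiply the error-free capacity by $(\ln N)^2/4$. For patterns with bias $b$ and trivial $G$, (\ref{v}) gives $v=4/(1-b^2)$.

For $Q=3$, take ${\cal S}=\{-1,0,1\}$, symmetric patterns of activity $a$ and $G=\{\pm1\}$. A basis is
\[
\fl \psi_1=\frac{xy}a,\qquad \psi_2=\frac{x^2(y^2-a)}{a\sqrt{1-a}},\qquad
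\psi_3=\frac{(1-x^2)(y^2-a)}{(1-a)\sqrt a},
\]
which gives
\[
v=\max\Big(\frac4a,\ \frac2a+\frac1{1-a}\Big).
\]
The two entries correspond to errors of sign and errors of activity. They balance for uniform patterns, $a=2/3$, where $v$ takes its smallest value, $6$. The capacity for $T\le1/2$ is then $N\ln N/12$. In the BEG network the error-free capacity is of order $N/\ln N$ \cite{LV05}. Its replica-symmetric critical loading for uniform patterns is $0.091$, or $0.096$ after reweighting its two terms \cite{Bo03}.

\begin{figure}[tb]
\begin{center}
\setlength{\unitlength}{1pt}
\begin{picture}(290,175)(-30,-20)
\put(0,0){\vector(1,0){215}}
\put(0,0){\vector(0,1){145}}
\put(220,-3){$v\alpha/\ln N$}
\put(-15,140){$T$}
\put(-12,117){$1$}
\put(-24,57){$1/2$}
\put(-10,-12){$0$}
\put(141,-15){$1/2$}
\multiput(0,60)(10,0){15}{\line(1,0){3}}
\put(25,27){error-free storage}
\put(115,115){pattern unstable}
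\thicklines
\put(150,0){\line(0,1){60}}
\qbezier(150,60)(150,90)(0,120)
\end{picture}
\end{center}
\caption{Phase diagram for a given pattern. The full line is $v\alpha/\ln N=\theta(T)$, which becomes vertical at the level $T=1/2$ (broken line). Every fixed loading lies on the $T$-axis.}
\label{pd}
\end{figure}

After rescaling by $v$, all these networks share the phase diagram of \fref{pd}. Let us say, as usual, that there is retrieval if an extensive free energy barrier separates some state correlated with the pattern from the uncorrelated ones. For every fixed $\alpha>0$, (\ref{well}) provides such a barrier when $T<1$ and theorem~3 excludes it when $T\ge1$. The retrieval region in the $T-\alpha$ plane is therefore exactly the strip $T<1$. As $\alpha$ grows, the well keeps its bottom at the pattern and becomes narrower, until its radius $R$ reaches a single neuron on the full line.

Much larger capacities are known for other hamiltonians, such as dense networks \cite{KH16,DHLUV17,LM24}, which suppress the crosstalk relative to the signal, and the product hamiltonian of \cite{AI90,BHS94}. The latter is recovered in \cite{BV02} from an expansion around the pattern in which the off-diagonal probabilities are set to zero. These are precisely the terms that carry the logarithm in (\ref{signal}). In (\ref{H}) the crosstalk near the pattern is, to leading order, that of the quadratic term, and the whole gain comes from this logarithm. General smooth functions of the overlaps are considered in \cite{SS26}. Sums of mutual informations have also been used as objectives for clustering categorical data \cite{HXD05}.

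\nosections
To conclude, we have studied the network whose energy is the mutual information itself, for any fixed $Q$ and independent random patterns. Below $T=1$ it stores a given pattern without errors at every fixed loading, and it continues to do so up to the sharp threshold $p=\theta(T)N\ln N/v$. The price is a radius of attraction that decreases exponentially with the loading. Our results concern metastable states, and we have not located the line below which these become global minima of the free energy. For the simultaneous storage of all patterns we have proved only the lower bound $N\ln N/(4v)$, at $T=0$.

\end{document}
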